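# A Short Proof of Optimal Dynamic Regret for Contextual Pricing with Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Baby, Xu & Wang (2023) showed that their algorithm ProDR has $\tilde O(d^3(T^{1/3}C_T^{2/3}\vee 1))$ dynamic regret for exp-concave generalized linear losses under changing convex constraints, and deduced the same rate for non-stationary contextual pricing. Here $T$ is the horizon, $d$ the dimension and $C_T$ the unknown total variation of the comparator. Their proof relies on a long analysis of KKT conditions. Later proofs of this rate change the algorithm and introduce enlarged domains or auxiliary comparators. We give a short, deterministic, self-contained proof for the original algorithm with its original parameters. It uses the classical inequalities for Online Newton Step and Follow-the-Leading-History, applied on each interval to the expert that starts where the remaining regret is largest. The bound improves to $\tilde O(d^{3/2}+d^{5/6}T^{1/3}C_T^{2/3})$. The same proof shows that the classical algorithm attains the optimal rate in $T$ and $C_T$ on arbitrary bounded convex domains without any surrogate loss.

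## 1 Introduction

In contextual pricing, a seller learns how much to charge from the features of each sale and from whether earlier offers were accepted. We use the model of Baby, Xu & Wang (2023), cited below as BXW.

> **Contextual pricing.** For $t=1,\dots,T$:
> 1. The seller sees a feature $x_t\in\mathbb R^d$ and a set $\mathcal D_t\subset\mathbb R^d$ of permitted parameters.
> 2. The seller picks $\hat\theta_t\in\mathcal D_t$ and posts the price $v_t$ that would be optimal if $\hat\theta_t$ were the true parameter.
> 3. The seller observes $\mathbb 1_t=\mathbb 1(v_t\le x_t^\top\theta_t^*+N_t)$ and earns $v_t\mathbb 1_t$.

The hidden parameter $\theta_t^*\in\mathcal D_t$ may drift, and $N_t$ is noise with a known distribution. The sets $\mathcal D_t$ express safety requirements such as price caps. A learner that always respects them is called *proper*.

**Universal Dynamic Regret.** Taking the negative log-likelihood as the loss turns pricing into the following online convex optimization (OCO) problem.

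> **Proper OCO with co-variates.** For $t=1,\dots,T$:
> 1. The learner sees $x_t$ and $\mathcal D_t$, and picks $\hat\theta_t\in\mathcal D_t$.
> 2. The learner then sees a convex loss of the form $\ell_t(\theta)=\psi_t(x_t^\top\theta)$.

The task is to bound $\sum_t(\ell_t(\hat\theta_t)-\ell_t(w_t))$ for all sequences $w_t\in\mathcal D_t$ simultaneously, in terms of $C_T=\sum_{t<T}\|w_{t+1}-w_t\|_1$. ProDR does this by passing surrogate losses to FLH-ONS, that is, Follow-the-Leading-History (Hazan & Seshadhri, 2007) with Online Newton Step experts (Hazan et al., 2007).

### 1.1 Summary of Contributions

1. We give an elementary dynamic regret analysis of FLH-ONS that allows non-smooth losses and changing convex domains (Section 3.1).
2. We deduce the main theorem of BXW, their Theorem 3.1, with a smaller power of $d$ (Section 3.2). We also deduce its application to pricing, their Theorem 3.6 (Section 3.3).
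3. We show that the rate requires neither co-variates nor surrogate losses (Section 3.4).

Every regret inequality that we use, including the classical ones, is proved here.

**Novelty.** The rate is known, and our contribution is the proof. The simplest earlier route that we know of (Wang et al., 2026a) starts from a switching-regret theorem. It then adds an enlarged domain, a corrected gradient, a smooth surrogate and a random comparator process. Our proof starts from the two classical inequalities for FLH and ONS and adds one maximization, one use of Cauchy–Schwarz and a greedy partition. It constructs no auxiliary comparator, and it applies to ProDR itself.

**Summary of techniques.** The ONS analysis bounds the regret *plus* a squared distance $a^2$ from the iterate to the comparator. Motion of the comparator adds an error that is only linear in $a$. The square absorbs this error as long as the regret accumulated so far is non-negative. We ensure this by starting the analysis at the round from which the remaining regret is largest, which is possible because FLH starts an expert in every round.

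### 1.2 Related Works

**Dynamic Pricing.** Linear valuation models with a fixed parameter were studied by Cohen et al. (2020) and Javanmard & Nazerzadeh (2019). The reduction from pricing to exp-concave online learning is due to Xu & Wang (2021). BXW added drift and safety constraints, handling the latter with a distance penalty in the spirit of Cutkosky & Orabona (2018). We use both reductions and reprove them. The lower bound of BXW and their result for unknown noise are separate statements that we do not revisit.

**Dynamic Regret.** Telescoping a potential against a moving comparator goes back to Zinkevich (2003). For exp-concave losses, Baby & Wang (2021; 2022) obtained the optimal rate $T^{1/3}C_T^{2/3}$ for improper learners and for box domains. They split time into intervals of small variation and study the KKT conditions of an offline problem. BXW cite the theorem for boxes.

Zhang et al. (2025) replaced the KKT analysis by mixability and Gaussian comparators. Zhang et al. (2026) gave a tractable proper method on general convex domains. Wang et al. (2026a) and Wang et al. (2026b) reduce the problem to switching regret and to interval regret, respectively. The latter paper also shows that an interval-regret bound alone cannot give the optimal rate on general domains. This is consistent with our result, because we keep the distance term that such a bound discards.

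The closest argument to ours is that of Li et al. (2026). Two ideas used below appear there: controlling comparator motion through the square root of a potential, and removing prefixes of negative regret by passing to a later expert. They apply these ideas recursively to Gaussian experts with covariance floors at a grid of scales. This gives the optimal power of $d$ and needs few experts, neither of which we claim. We observe that the ordinary ONS potential already suffices for the optimal rate in $T$ and $C_T$. The smoothing, floors and scales are then unnecessary, and one maximization replaces the recursion.

Table 1: Proofs of the $T^{1/3}(\text{path length})^{2/3}$ rate. The first row uses the $L_1$ path length and the others use the $L_2$ path length, which is no larger.

| Work | Main devices | Dimension factor |
|---|---|---|
| BXW, via Baby & Wang (2022) | KKT analysis of an offline optimum on a box | $d^3$ |
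| Zhang et al. (2025) | Gaussian comparators, fixed share, KL projection | $d$ |
| Wang et al. (2026a) | Enlarged domain, surrogate, random comparator process | $d^{2/3}$ |
| Wang et al. (2026b) | Enlarged domain, surrogate, interval comparators | $d^{2/3}$ |
| Li et al. (2026) | Gaussian comparators, covariance floors, scale grid, recursion | $d^{1/3}$ |
| **This work** | Choice of the starting round | $d^{5/6}$ (ProDR), $d^{2/3}$ (FLH-ONS) |

## 2 Notations and Problem Setup

### 2.1 Symbols and Notations

We write $\|u\|_M^2=u^\top Mu$ and $a\vee b=\max\{a,b\}$. For a non-smooth convex function $f$ on $\mathbb R^d$, the symbol $\nabla f(\theta)$ denotes any subgradient. For an interval of rounds $I$, let
$$P_I=\sum_{t:\ t,t+1\in I}\|w_{t+1}-w_t\|_2,$$
and let $P_T=P_{[1,T]}$, so that $P_T\le C_T$. Throughout,
$$\Lambda=1+(d+1)\log(T+1).$$
The notation $\tilde O$ hides logarithmic factors in $T$ and dependence on the constants $B,G,\alpha$ below. In the pricing results it also hides dependence on the noise distribution.

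### 2.2 Technical Assumptions

For the OCO problem we use Assumptions 4–6 of BXW. We need the last of these only on $\mathcal D_t$.

**Assumption 1.** Each $\mathcal D_t$ is a non-empty closed convex subset of $[-B,B]^d$.

**Assumption 2.** $\|\nabla\ell_t(\theta)\|_2\le G$ for all $\theta\in\mathcal D_t$.

**Assumption 3** (Exp-concavity). For some $\alpha>0$ and all $\theta,w\in\mathcal D_t$,
$$\ell_t(w)\ge\ell_t(\theta)+\nabla\ell_t(\theta)^\top(w-\theta)+\frac\alpha2\big(\nabla\ell_t(\theta)^\top(w-\theta)\big)^2 .$$

For pricing, these will follow from the next assumption.

**Assumption 4** (Pricing). We have $\|x_t\|_2\le1$ and $\theta_t^*\in\mathcal D_t\subseteq\{\|\theta\|_2\le B\}$, with $\mathcal D_t$ closed and convex. The noise $N_t$ is independent of the past together with $(x_t,\mathcal D_t,\theta_t^*)$. Its known CDF $F$ is strictly increasing and twice continuously differentiable, with $(\log F)''<0$ and $(\log(1-F))''<0$.

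The last condition is strict log-concavity in the form that BXW use, namely positivity of their constant $C_{down}$.

### 2.3 Functions and Key Quantities

When the mean valuation is $u$, price $v$ has expected revenue $r(v,u)=v(1-F(v-u))$. The best price is $J(u)=\operatorname{argmax}_v r(v,u)$. With $u_t^*=x_t^\top\theta_t^*$, the pricing regret is
$$\mathbf{Reg}_T=\sum_{t=1}^T\big(r(J(u_t^*),u_t^*)-r(v_t,u_t^*)\big).$$
The negative log-likelihood in round $t$ is $\ell_t(\theta)=\psi_t(x_t^\top\theta)$, where
$$\psi_t(u)=-\mathbb 1_t\log(1-F(v_t-u))-(1-\mathbb 1_t)\log F(v_t-u).\tag{1}$$

## 3 Main Results

Section 3.1 contains the new argument. The remaining subsections apply it.

### 3.1 Dynamic Regret of FLH-ONS

In round $t$, the algorithm receives a non-empty closed convex set $K_t\subseteq\{\|\theta\|_2\le D/2\}$, predicts $\tilde\theta_t\in K_t$, and then receives a loss $f_t$.

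> **Algorithm 1: FLH-ONS**, with parameters $\zeta,D>0$ and $\eta=\zeta/2$.
>
> *Experts.* Expert $s$ starts in round $s$ with $y_s=0$ and $M_s=I_d/D^2$. In each round $t\ge s$ it predicts
> $$\theta_t^s=\operatorname*{argmin}_{\theta\in K_t}\|\theta-y_t\|_{M_t}.$$
> With $g_t=\nabla f_t(\theta_t^s)$, it then updates
> $$M_{t+1}=M_t+\eta^2g_tg_t^\top,\qquad y_{t+1}=\theta_t^s-\eta M_{t+1}^{-1}g_t .$$
>
> *Master.* Predict $\tilde\theta_t=\sum_{s\le t}p_t^s\theta_t^s$, where $p_s^s=1/s$ and
> $$p_{t+1}^s=\frac t{t+1}\cdot\frac{p_t^se^{-\zeta f_t(\theta_t^s)}}{\sum_{j\le t}p_t^je^{-\zeta f_t(\theta_t^j)}}\qquad(s\le t).$$

Each expert has its own $y_t,M_t,g_t$, and we omit the superscript $s$ on these. Fix comparators $w_t\in K_t$ and write $R_I=\sum_{t\in I}(f_t(\tilde\theta_t)-f_t(w_t))$.

**Theorem 3.1.** *Suppose that for all $t$, all $\theta,w\in K_t$ and $g=\nabla f_t(\theta)$,*
$$\zeta D\|g\|_2\le\tfrac12,\qquad f_t(w)\ge f_t(\theta)+g^\top(w-\theta)+\zeta\big(g^\top(w-\theta)\big)^2.\tag{2}$$
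*Then for every sequence $w_t\in K_t$,*
$$R_{[1,T]}\le\frac2\zeta\Big(\Lambda+3\Lambda^{2/3}T^{1/3}(P_T/D)^{2/3}\Big).$$

We first record the classical estimates of Hazan & Seshadhri (2007) and Hazan et al. (2007).

**Lemma 3.2.** *Under (2), for every expert $s$, all $t,\tau\in[s,T]$ and all $w\in K_t$,*
$$\zeta\sum_{i=s}^\tau\big(f_i(\tilde\theta_i)-f_i(\theta_i^s)\big)\le\log(T+1),\tag{3}$$
$$\zeta\big(f_t(\theta_t^s)-f_t(w)\big)\le\|y_t-w\|_{M_t}^2-\|y_{t+1}-w\|_{M_{t+1}}^2+\log\frac{\det M_{t+1}}{\det M_t}.\tag{4}$$

*Proof.* The numbers $\xi_j=\zeta\nabla f_t(\tilde\theta_t)^\top(\theta_t^j-\tilde\theta_t)$ satisfy $|\xi_j|\le\frac12$ and $\sum_jp_t^j\xi_j=0$. By (2) and the elementary bound $e^{-\xi-\xi^2}\le1-\xi$ for $|\xi|\le\frac12$,
$$\sum_jp_t^je^{-\zeta f_t(\theta_t^j)}\le e^{-\zeta f_t(\tilde\theta_t)}\sum_jp_t^j(1-\xi_j)=e^{-\zeta f_t(\tilde\theta_t)}.$$
Hence $(t+1)p_{t+1}^s\ge t\,p_t^s\,e^{\zeta(f_t(\tilde\theta_t)-f_t(\theta_t^s))}$. Iterating from $s\,p_s^s=1$ and using $p_{\tau+1}^s\le1$ gives (3).

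For (4), put $h=g_t^\top(\theta_t^s-w)$ and expand the update:
$$\|y_{t+1}-w\|_{M_{t+1}}^2=\|\theta_t^s-w\|_{M_t}^2-(2\eta h-\eta^2h^2)+\eta^2g_t^\top M_{t+1}^{-1}g_t .$$
The first term on the right is at most $\|y_t-w\|_{M_t}^2$, because $\theta_t^s$ is the projection of $y_t$ onto a convex set containing $w$. By (2), $2\eta h-\eta^2h^2\ge\zeta(h-\zeta h^2)\ge\zeta(f_t(\theta_t^s)-f_t(w))$. The last term equals $1-\det M_t/\det M_{t+1}$, which is at most $\log(\det M_{t+1}/\det M_t)$. ∎

The following lemma is the key step.

**Lemma 3.3.** *Under (2), every interval $I\subseteq[1,T]$ satisfies*
$$\zeta R_I\le2\Lambda+4|I|\,P_I^2/D^2.$$

*Proof.* We may assume $R_I>0$. Let $q$ be the last round of $I$, and choose $s\in I$ to maximize $R_{[s,q]}$. Then $R_{[s,q]}\ge R_I>0$ and
$$R_{[s,\tau]}\ge0\qquad\text{for all }\tau\in[s,q],\tag{5}$$
since deleting a prefix with negative sum would leave a suffix with a larger sum.

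We follow expert $s$. Since $\eta\|g_t\|_2\le1/D$, its matrices satisfy $M_t\preceq(t-s+1)I_d/D^2$. The claim does not involve $w_{q+1}$, so within this proof set $w_{q+1}=w_q$. Define
$$a_t=\|y_t-w_t\|_{M_t},\qquad a=\max_{s<t\le q+1}a_t,\qquad b=\sum_{t=s}^{q-1}\|w_{t+1}-w_t\|_{M_{t+1}}\le\frac{\sqrt{|I|}\,P_I}{D}.$$
By Cauchy–Schwarz, for $t\in[s,q]$,
$$\|y_{t+1}-w_t\|_{M_{t+1}}^2\ge a_{t+1}^2-2a\|w_{t+1}-w_t\|_{M_{t+1}}.$$
Insert this in (4) with $w=w_t$, sum over $t\in[s,\tau]$, and add (3). Since $a_s\le1$ and $\det M_{\tau+1}/\det M_s\le(T+1)^d$, we obtain
$$\zeta R_{[s,\tau]}+a_{\tau+1}^2\le Q:=\Lambda+2ab\qquad\text{for all }\tau\in[s,q].$$
By (5), both terms on the left are non-negative. Therefore $a^2\le Q$ and $\zeta R_I\le\zeta R_{[s,q]}\le Q$. Finally,
$$Q\le\Lambda+\tfrac12a^2+2b^2\le\Lambda+\tfrac12Q+2b^2,$$
so $Q\le2\Lambda+4b^2$. ∎

*Proof of Theorem 3.1.* If $P_T=0$, apply Lemma 3.3 to $[1,T]$. Otherwise fix $\delta>0$ and cut $[1,T]$, from left to right, into maximal intervals with $P_I\le\delta$. Each interval except the last, together with the step leaving it, has path length greater than $\delta$. So there are at most $1+P_T/\delta$ intervals, and Lemma 3.3 gives
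$$\zeta R_{[1,T]}\le2\Lambda(1+P_T/\delta)+4T\delta^2/D^2 .$$
Take $\delta=(\Lambda P_TD^2/T)^{1/3}$. ∎

### 3.2 Dynamic Regret of ProDR

Put $D=2B\sqrt d$. In this notation, the parameters in Theorem 3.1 of BXW are
$$\beta=\min\Big\{\frac\alpha2,\frac1{4GD}\Big\},\qquad G'=1+\beta GD,\qquad\gamma=\frac\beta{(1+2\beta GD)^2},\qquad\zeta=\frac{2\gamma}{25}.$$
Since $\beta GD\le\frac14$, we have $1\le G'\le\frac54$, $\frac49\beta\le\gamma\le\beta$ and $\zeta\le\beta/9$.

> **Algorithm 2: ProDR (BXW).** Run Algorithm 1 with $K_t=[-B,B]^d$. In round $t$:
> 1. Take its prediction $\tilde\theta_t$ and play $\hat\theta_t\in\operatorname{argmin}_{\theta\in\mathcal D_t}|x_t^\top(\theta-\tilde\theta_t)|$.
> 2. With $\nabla_t=\nabla\ell_t(\hat\theta_t)$, give it the loss
> $$f_t(\theta)=\Big(\sqrt\beta\,\nabla_t^\top(\theta-\hat\theta_t)+\frac1{2\sqrt\beta}\Big)^2+G'\min_{u\in\mathcal D_t}|\nabla_t^\top(u-\theta)|.$$

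This is exactly the algorithm of BXW. Their ONS parameter $\frac12\min\{1/(4GG'D),\zeta\}$ equals $\eta=\zeta/2$, because $1/(4GG'D)\ge\frac45\beta>\zeta$. Their matrix $A_t$ is $M_{t+1}/\eta^2$.

**Theorem 3.4.** *Under Assumptions 1–3, ProDR is proper, and for every sequence $w_t\in\mathcal D_t$,*
$$\sum_{t=1}^T\big(\ell_t(\hat\theta_t)-\ell_t(w_t)\big)\le\frac{25}\gamma\left(\Lambda+3\Lambda^{2/3}T^{1/3}\Big(\frac{P_T}{2B\sqrt d}\Big)^{2/3}\right).$$

*Remark 3.5 (Comparison with BXW).* Since $P_T\le C_T$, the bound is $\tilde O\big(\gamma^{-1}(d+d^{1/3}T^{1/3}C_T^{2/3})\big)$. It therefore implies the bound $\tilde O\big((d^3\gamma+d^2/\gamma)(T^{1/3}C_T^{2/3}\vee1)\big)$ of their Theorem 3.1. As $1/\gamma=O(\sqrt d)$, our bound is $\tilde O(d^{3/2}+d^{5/6}T^{1/3}C_T^{2/3})$. The algorithm uses neither $T$ nor $C_T$.

*Proof.* Properness holds by construction. Let $z_t(\theta)=\nabla_t^\top(\theta-\hat\theta_t)$, and let $Z_t$ be the compact interval $z_t(\mathcal D_t)$. Then
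$$f_t(\theta)=\frac1{4\beta}+\varphi_t(z_t(\theta)),\qquad\text{where}\quad\varphi_t(z)=z+\beta z^2+G'\operatorname{dist}(z,Z_t).$$

We first verify (2). On the box we have $|z_t(\theta)|\le GD$. So each subgradient of $f_t$ there has the form $g=\sigma\nabla_t$ with $|\sigma|\le1+2\beta GD+G'<3$. This gives $\zeta D\|g\|_2\le\beta GD/3<\frac12$. Since $\varphi_t(z)-\beta z^2$ is convex,
$$f_t(w)-f_t(\theta)-g^\top(w-\theta)\ge\beta\big(\nabla_t^\top(w-\theta)\big)^2\ge\frac\beta9\big(g^\top(w-\theta)\big)^2 .$$
As $\zeta\le\beta/9$, condition (2) holds.

Next we compare the two regrets. Let $\tilde z=z_t(\tilde\theta_t)$. Because $\nabla_t$ is a multiple of $x_t$, the choice of $\hat\theta_t$ gives $\operatorname{dist}(\tilde z,Z_t)=|\tilde z|$. Hence $\varphi_t(\tilde z)\ge\tilde z+|\tilde z|\ge0$. For $z=z_t(w_t)\in Z_t$, Assumption 3 and $\beta\le\alpha/2$ give $\varphi_t(z)=z+\beta z^2\le\ell_t(w_t)-\ell_t(\hat\theta_t)$. Thus
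$$\ell_t(\hat\theta_t)-\ell_t(w_t)\le f_t(\tilde\theta_t)-f_t(w_t).$$
Sum over $t$ and apply Theorem 3.1, noting that $2/\zeta=25/\gamma$. ∎

### 3.3 Dynamic Regret of PDRP

The pricing algorithm PDRP of BXW runs ProDR on the losses (1) and posts $v_t=J(x_t^\top\hat\theta_t)$.

**Theorem 3.6.** *Suppose that Assumption 4 holds and $\sum_{t<T}\|\theta_{t+1}^*-\theta_t^*\|_1\le C_T$. With constants $G,\alpha$ determined by $F$ and $B$, PDRP satisfies*
$$\mathbb E[\mathbf{Reg}_T]=\tilde O\big(d^{3/2}+d^{5/6}T^{1/3}C_T^{2/3}\big).$$

*Proof.* We follow the reduction of Xu & Wang (2021). It needs two calculus facts, which are proved in Appendix A.

**Lemma 3.7.** *There are $L,G,c>0$, depending only on $F$ and $B$, such that for all $u,u^*\in[-B,B]$:*

1. *$r(J(u^*),u^*)-r(J(u),u^*)\le\frac L2(u-u^*)^2$;*
2. *$|\psi_t'(u)|\le G$ and $\psi_t''(u)\ge c$ whenever $v_t\in J([-B,B])$.*

Part 2 gives Assumptions 2 and 3 with $\alpha=c/G^2$. Let $\mathbb E_t$ denote expectation over $N_t$, given the past and $(x_t,\mathcal D_t,\theta_t^*)$. With $\omega=v_t-u_t^*$, we have $\mathbb E_t[\mathbb 1_t]=1-F(\omega)$. Therefore
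$$\mathbb E_t[\psi_t'(u_t^*)]=\mathbb E_t\Big[-\mathbb 1_t\frac{F'(\omega)}{1-F(\omega)}+(1-\mathbb 1_t)\frac{F'(\omega)}{F(\omega)}\Big]=0.$$
Expanding $\psi_t$ at $u_t^*$ now gives
$$\mathbb E_t[\ell_t(\hat\theta_t)-\ell_t(\theta_t^*)]\ge\frac c2\big(x_t^\top\hat\theta_t-u_t^*\big)^2.$$
Together with part 1, this yields
$$\mathbb E[\mathbf{Reg}_T]\le\frac Lc\,\mathbb E\sum_{t=1}^T\big(\ell_t(\hat\theta_t)-\ell_t(\theta_t^*)\big).$$
Theorem 3.4 with $w_t=\theta_t^*$ bounds the last sum on every sample path. ∎

### 3.4 Extension to Losses without Co-variates

Theorem 3.1 already allows changing domains, so Algorithm 1 can be run on the original problem directly.

**Corollary 3.8.** *Let Assumptions 1–3 hold for losses $\ell_t$ that need not have the form $\psi_t(x_t^\top\theta)$, and let $\mathcal D_t\subseteq\{\|\theta\|_2\le D/2\}$. Run Algorithm 1 with $K_t=\mathcal D_t$, $f_t=\ell_t$ and $\zeta=\min\{\alpha/2,1/(2GD)\}$. It is proper and satisfies the bound of Theorem 3.1. For fixed $D$, this bound is $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$.*

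*Proof.* Each prediction is an average of points of $\mathcal D_t$. Assumptions 2 and 3 give (2). ∎

Taking $D=2B\sqrt d$ shows that Section 3.1 alone yields a proper algorithm with the rate claimed by BXW. Section 3.2 is needed only to cover their particular algorithm. In pricing we may take $D=2B$, and the proof of Theorem 3.6 then gives expected regret $\tilde O(d+d^{2/3}T^{1/3}C_T^{2/3})$ for this direct variant.

## 4 Conclusion

We proved the dynamic regret theorem for ProDR and its pricing application from first principles, with a better dependence on the dimension. The one step beyond the classical analysis and the usual partition of time is Lemma 3.3. It starts an interval where the remaining regret is largest, so that the ONS potential pays for the motion of the comparator. This step needs no smoothness of the losses and no property of the domains beyond closedness, convexity and boundedness. We do not know whether FLH-ONS also attains the optimal dimension factor $d^{1/3}$ of Li et al. (2026).

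## A Detailed Proof of Lemma 3.7

The function $F'/F$ is non-negative and strictly decreasing on $\mathbb R$, so $F'>0$. Log-concavity of $1-F$ then shows that $m=(1-F)/F'$ is positive and decreasing. We have
$$\partial_vr(v,u)=F'(v-u)\big(m(v-u)-v\big).$$
The last factor is continuous and strictly decreasing in $v$, is positive at $v=0$, and tends to $-\infty$. So $J(u)$ is its unique zero, and $J(u)=m(J(u)-u)>0$.

Let $\Delta=J(u)-J(u^*)$. Since $m$ is decreasing, $\Delta\cdot(\Delta-(u-u^*))\le0$, which gives $|\Delta|\le|u-u^*|$. In particular, $J([-B,B])\subseteq[0,V]$ with $V=J(0)+B$.

For part 1, let $L>0$ bound $|\partial_v^2r|$ on the compact set $[0,V]\times[-B,B]$. Taylor's theorem at the stationary point $v=J(u^*)$ bounds the loss of revenue by $\frac L2\Delta^2\le\frac L2(u-u^*)^2$.

For part 2, note that $v_t-u$ lies in the compact interval $[-B,V+B]$. By continuity and Assumption 4, on this interval the first derivatives of $\log F$ and $\log(1-F)$ are bounded in absolute value by some $G$, and their second derivatives are at most some $-c<0$. The claim follows from (1). ∎
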